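# How many outputs does the convex booster need to survive label noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio showed that label noise can reduce the minimiser of a convex loss over linear models to a fair coin. Under Massart noise, this happens even when the loss is tuned to the margin and to the noise level. The blame went first to convexity, then to the linear model. We show that both can be kept if the loss takes a *vector* of linear scores, and we determine what each extra score is worth. With margin $\gamma$ and Massart noise $\eta$, the best worst-case error obtainable by minimising one convex loss over linear maps with $k$ outputs is

$$\min\left\{\frac12,\ \frac{\eta}{\eta+(1-\eta)\gamma^{1/k}}\right\}\ \pm\ O\!\left(\frac{\log(k/\eta)}{k}\right).$$

The upper bound comes from an explicit smooth convex potential, which ordinary gradient boosting minimises. The lower bound holds for every convex loss and every rule that turns scores into predictions. For fixed $\eta$ and $\varepsilon$, $O(\log(1/\gamma))$ outputs therefore give error $\eta+\varepsilon$, while $o(\log(1/\gamma))$ outputs give the fair coin.

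## 1 Introduction

Long and Servedio [14] proved that for every convex potential and every positive noise rate, there is a linearly separable sample on which the noisy optimum is a fair coin. The result is usually read as saying that convex losses cannot cope with label noise. Mansour, Nock and Williamson [15] contested this reading. They showed that convex boosters succeed on the same sample once linear separators are replaced by trees or neighbours. They concluded that the model class was at fault there, and argued that the deeper cause is how the trio (algorithm, loss, model) is *parameterised*.

Success on one sample does not tell us whether a convex problem can be noise tolerant on all separable data. The evidence against this is strongest for Massart noise, where each observation has its own flip probability, at most $\eta$. Diakonikolas, Gouleakis and Tzamos [10, Theorem 3.1] showed that minimising $\mathbb E[\phi(y\langle w,x\rangle)]$ then fails to give even a weak learner, whatever the convex $\phi$, and despite a margin. The algorithms that reach error $\eta+\varepsilon$ keep changing the convex problem, or follow updates that are not gradients of one convex risk [7, 8, 10, 11, 12].

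These negative results share a choice of parameterisation: since there are two classes, the loss takes *one* real score. We keep the convex loss, the linear model and the boosting algorithm, and change only that choice. The model becomes $x\mapsto Wx\in\mathbb R^k$, as in multiclass learning.

*Our first contribution* is a convex potential on $\mathbb R^k$ whose near-minimisers tolerate Massart noise on all data with margin $\gamma$, in any dimension. It reaches error $\eta+\varepsilon$ with $k=O(\log(1/(\gamma\varepsilon))/\varepsilon)$ outputs. It is smooth, non-increasing in each margin, and zero when all margins are large, so it is a direct vector analogue of Long and Servedio's potentials.

*Our second contribution* is a matching impossibility result for all convex losses on $\mathbb R^k$. A loss that is never fooled yields a rational function of degree at most $k$ which must fall from order $1/\gamma$ to a constant. Noise limits how far it can fall at each scale, and a rank argument limits the number of scales.

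*Our third contribution* is the resulting formula. Up to a term that vanishes with $k$, and until the error reaches $1/2$,

$$\text{odds of the optimal error}\ =\ \gamma^{-1/k}\times\text{odds of the noise}.$$

The closest earlier results concern $k=1$ [4, 10, 14]. We know of none that determines the effect of further outputs. The dimension of a convex surrogate has been studied for unrestricted models [16], where one output suffices for two classes. It has also been studied for reductions from noise-free classification to convex optimisation [9]. Noise-tolerant boosters such as that of [13] grow branching programs. Our prediction rule is a decision list, as in [5, 10], but here the whole list comes out of a single convex problem.

Section 2 gives the setting, and Section 3 shows that uniform noise needs only one output. Sections 4 and 5 contain the upper and lower bounds, which Section 6 combines. Section 7 concludes. Proofs are in the Appendix.

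## 2 Definitions and setting

**Data.** Let $\gamma\in(0,1)$ and $\eta\in(0,1/2)$. A *$(\gamma,\eta)$-instance* is a distribution of $(x,y)\in\mathbb R^d\times\{-1,1\}$, with bounded support and arbitrary $d$, for which some linear function $g(x)=\langle w^*,x\rangle$ satisfies almost surely

$$\gamma\le|g(x)|\le1,\qquad \eta(x):=\Pr[y\ne\operatorname{sign}g(x)\mid x]\le\eta .$$

This covers Euclidean margins on the unit ball. It also covers boosting margins, where the coordinates of $x$ are weak hypotheses with values in $[-1,1]$ and $\|w^*\|_1=1$. The noise is *uniform* when $\eta(x)$ is constant. Like [14, 15], we work with the population risk.

**Losses with $k$ outputs.** A *convex loss with $k$ outputs* is a pair of convex functions $\ell_+,\ell_-:\mathbb R^k\to[0,\infty)$. The risk of $W\in\mathbb R^{k\times d}$ is

$$L(W):=\mathbb E[\ell_y(Wx)],$$

and $W$ is an *$\alpha$-minimiser* if $L(W)\le\inf L+\alpha$. We assume no symmetry, smoothness or properness. Non-negativity is only a normalisation, since a loss unbounded below has no near-minimiser on a single noise-free example.

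**Predictions.** A *decoder* maps the scores $Wx$ to a label, possibly at random. We write $\operatorname{err}(W)$ for the probability that this label differs from $y$. Randomisation is a convenience: thresholding the decoder's probability at the best level gives a deterministic classifier that is at least as accurate.

**The optimal error.** We study

$$\mathcal E(k,\gamma,\eta):=\inf_{\ell,\ \text{decoder},\ \alpha>0}\ \ \sup_{(\gamma,\eta)\text{-instances}}\ \ \sup_{\alpha\text{-minimisers }W}\operatorname{err}(W).$$

The loss, decoder and tolerance may all depend on $k,\gamma,\eta$. Requiring some positive tolerance, however small, is the usual demand on a surrogate [2, 9].

**Notation.** We write $[t]:=\min\{1,\max\{0,t\}\}$. For a target error $\lambda\in(\eta,1/2]$, the key quantity is the odds ratio

$$\beta:=\frac{\eta/(1-\eta)}{\lambda/(1-\lambda)}\in(\eta,1).\tag{1}$$

## 3 Uniform noise only needs one output

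Long and Servedio choose their margin after seeing the loss. When the margin and a uniform noise rate are both known, a scalar convex loss is known to work [6], [10, Theorem A.1]. In fact, the margin is enough. For $\varepsilon\in(0,1)$, let

$$R:=\frac2{\varepsilon\gamma},\quad \kappa:=\frac{\ln(1+1/R)}{\ln R},\quad \pi(z):=\operatorname{sign}(z)\,[|z|]^{\kappa},\quad \phi(z):=\int_z^\infty(1-\pi(u))\,du .$$

This is a convex potential in the sense of [14]: it is $C^1$, convex and non-increasing, has $\phi'(0)<0$, and tends to zero.

**Lemma 1.** *On any instance with margin $\gamma$ and uniform noise of any rate below $1/2$, every minimiser $w$ of $\mathbb E[\phi(y\langle w,x\rangle)]$ satisfies $\Pr[g(x)\langle w,x\rangle\le0]\le\varepsilon$.*

Proof in Appendix, Section I.1. At a given margin, the real obstacle is therefore noise that varies from point to point.

## 4 A convex booster does survive Massart noise

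**The loss.** Fix $k\ge1$, $\lambda\in(0,1/2]$ and $\varepsilon\in(0,1)$, and let

$$\delta:=\left(\frac{\lambda\varepsilon^2\gamma^2}{90k^3}\right)^2 .$$

Let $\xi$ be uniform on $[0,1]$. The first ingredient is Bartlett and Wegkamp's hinge for classification with a reject option [3], rescaled and smoothed:

$$h(z):=\max\{\lambda-(1-\lambda)z,\ \lambda(1-z),\ 0\},\qquad \tilde h(z):=\mathbb E_\xi\, h(z-\delta\xi).$$

The second is a convex *gate*:

$$G(z,b):=\mathbb E_\xi\max\{|z|,\ b+\xi\}-z .$$

For $z\in\mathbb R^k$, set $\Phi_{k+1}:=0$ and

$$\Phi_j(z):=\tilde h(z_j)+\delta\,G\big(z_j,\ \delta\,\Phi_{j+1}(z)\big),\qquad j=k,\dots,1.\tag{2}$$

Our potential is $\Phi:=\Phi_1$, and our loss is $\ell_y(s):=\Phi(ys)$.

**Lemma 2.** *$\Phi$ is convex, non-negative and non-increasing in each coordinate. It has a Lipschitz gradient, and it vanishes when all $z_j\ge2$.*

Proof in Appendix, Section I.2.

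**The decoder.** Read the scores $s=Wx$ in order. At score $j$, stop with probability $[|s_j|]$ and predict $\operatorname{sign}(s_j)$. If no score stops the scan, toss a fair coin.

**Theorem 1.** *Let $\eta<\lambda\le1/2$. On every $(\gamma,\eta)$-instance, every $\delta^{2k}$-minimiser $W$ of the loss (2) satisfies*

$$\operatorname{err}(W)\le\lambda+\frac{\beta^k}{2\gamma}+\varepsilon .$$

Proof in Appendix, Section I.3.

The gate has slope $1-[|z|]$ in $b$ at $b=0$. Hence output $j+1$ is in effect trained on the examples that the first $j$ outputs pass on, although the loss is jointly convex. The reject hinge has two effects. It makes each output err at rate at most $\lambda$ on the examples it keeps. It also forces each output to keep a fraction $1-\beta$ of the remaining *margin mass* $\mathbb E|g|$. That mass starts at most at $1$, and each unit of undecided probability contributes at least $\gamma$ to it.

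**Remark 1.** If $\lambda=\eta+\varepsilon$, then $\ln(1/\beta)\ge4\varepsilon$. So $O(\log(1/(\gamma\varepsilon))/\varepsilon)$ outputs give error $\eta+O(\varepsilon)$. For comparison, [10] builds its decision list by solving $\tilde O(1/(\gamma\varepsilon))$ convex problems in sequence.

**The algorithm.** Since $\Phi$ has a Lipschitz gradient and $x$ is bounded, there is a constant $B$ such that each partial derivative of $L$ is $B$-Lipschitz in its own variable. Algorithm 1 is the usual boosting scheme of non-negative example weights, a weak learner call and an additive update.

> **Algorithm 1** (gradient boosting with $k$ outputs)
>
> Step 1: $W\leftarrow0$.
>
> Step 2: repeat
>
> - Step 2.1: for each output $j$, set the weights $\omega_j(x,y):=-\partial_j\Phi(yWx)\ge0$;
> - Step 2.2: find the output $j$ and feature $i$ whose edge $e:=\mathbb E[\omega_j(x,y)\,y\,x_i]$ is largest in absolute value;
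> - Step 2.3: $W_{ji}\leftarrow W_{ji}+e/B$.

**Corollary 1.** *On every $(\gamma,\eta)$-instance with $\eta<\lambda$, all but finitely many iterates of Algorithm 1 satisfy the bound of Theorem 1.*

Proof in Appendix, Section I.4.

## 5 No convex loss does better

Theorem 1 reaches error about $\lambda$ once $\beta^k$ is small compared with $\gamma$. The same comparison limits every convex loss.

**Theorem 2.** *Let $k\ge1$, $\eta<\lambda\le1/2$ and $\theta\in(0,1)$, and suppose that*

$$\gamma\le\frac{\theta\,\eta^2}{(30(k+1))^3}\cdot\beta^k.\tag{3}$$

*For every convex loss with $k$ outputs and every $\alpha>0$, there are a finitely supported $(\gamma,\eta)$-instance in dimension at most $k+2$ and an $\alpha$-minimiser $W$ with the following property. Two noise-free points of opposite labels, with masses at least $(1-\theta)(1-\lambda)$ and $(1-\theta)\lambda$, receive identical scores. Every decoder therefore has*

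$$\operatorname{err}(W)\ge(1-\theta)\lambda .$$

Proof in Appendix, Section I.5.

**Remark 2.** The conclusion also holds for the error against clean labels, and for decoders chosen with full knowledge of the instance. The instance uses only the noise rates $0$ and $\eta$. It has a constant feature, so adding a bias does not help. Rescaling features leaves the set of attainable scores unchanged. The instance can thus be given boosting margin $\gamma$, or Euclidean margin $\gamma/\sqrt3$ in the unit ball.

## 6 The optimal error of the convex booster

**Theorem 3.** *For all $k\ge1$, $\gamma\in(0,1)$ and $\eta\in(0,1/2)$,*

$$\left|\ \mathcal E(k,\gamma,\eta)-\min\left\{\frac12,\ \frac{\eta}{\eta+(1-\eta)\gamma^{1/k}}\right\}\right|\ \le\ \frac{4+\ln((k+1)/\eta)}{k}.$$

Proof in Appendix, Section I.6. Since a loss can ignore outputs, $\mathcal E$ is non-increasing in $k$. We draw three consequences.

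▷ *Outputs needed for a target error.* Fix $\eta<\lambda<1/2$. As $\gamma\to0$, the least $k$ with $\mathcal E(k,\gamma,\eta)\le\lambda$ is

$$(1+o(1))\,\frac{\ln(1/\gamma)}{\ln\frac{\lambda}{1-\lambda}-\ln\frac{\eta}{1-\eta}} .$$

With 10% noise and a target error of 20%, one more output is needed each time the margin shrinks by a factor $9/4$.

▷ *Where the fair coin ends.* Fix $\eta$, and let $\gamma\to0$ with $k\sim a\ln(1/\gamma)$. Then $\mathcal E\to1/2$ if and only if $a\le1/\ln\frac{1-\eta}{\eta}$. Long and Servedio's phenomenon persists up to this number of outputs, and stops there.

▷ *A fixed number of outputs.* Fix $k$ and let $\gamma\to0$. Theorem 1 gives vanishing error when $\eta=o(\gamma^{1/k})$, with a tolerance polynomial in $\gamma$, $\lambda$ and $\varepsilon$. Theorem 2 gives error $1/2-o(1)$ when $\eta/\gamma^{1/(k+2)}\to\infty$.

## 7 Discussion and conclusion: on the dimension of the score

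The suggestion of [15] that parameterisation is the culprit now has a quantitative form. A trio made of boosting, a convex potential and a linear model survives Massart noise at any given margin. Whether it does so is decided by the dimension of the score passed from the model to the loss. With unrestricted models this dimension plays no role for two classes. With linear models it determines the optimal error, up to the remainder in Theorem 3.

Our results describe what convex risk minimisation can achieve, and they do not give a faster learner. For constant $\eta$ and $\varepsilon$, the tolerance in Theorem 1 is $\gamma^{O(\log(1/\gamma))}$, and Corollary 1 has no rate. The iterative methods of [7, 12] run in polynomial time. We do not know whether a tolerance polynomial in $\gamma$ is possible in this regime.

Two other questions remain. Theorem 2 concerns near-minimisers of the unregularised risk, and it would be useful to know whether penalties on $W$ can change the formula. Also, our scores are linear but our decoder is a decision list. We leave open how many outputs are needed if the prediction must be the sign of one score.

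# Appendix

## I Supplementary material on proofs

### I.1 Proof of Lemma 1

Let $\eta$ be the noise rate, $\rho:=1-2\eta$ and $u:=\operatorname{sign}(g(x))\langle w,x\rangle$. The conditional risk $(1-\eta)\phi(u)+\eta\phi(-u)$ has derivative $\pi(u)-\rho$. Stationarity in the directions $w$ and $w^*$ gives

$$\mathbb E[(\pi(u)-\rho)u]=0,\qquad \mathbb E[(\pi(u)-\rho)|g|]=0 .$$

Let $u_0:=\rho^{1/\kappa}$. The first integrand is non-negative outside $(0,u_0)$ and at least $-\rho u_0$ inside. Hence

$$\mathbb E[(\pi(u)-\rho)\mathbf 1\{u\ge Ru_0\}]\le\rho/R .$$

For $u<Ru_0$, we have $\pi(u)-\rho\le(R^\kappa-1)\rho=\rho/R$. Thus $\mathbb E(\pi(u)-\rho)_+\le2\rho/R$. The second identity now gives

$$\rho\gamma\Pr[u\le0]\le\mathbb E[(\rho-\pi(u))_+|g|]=\mathbb E[(\pi(u)-\rho)_+|g|]\le 2\rho/R=\rho\gamma\varepsilon .\qquad\square$$

### I.2 Proof of Lemma 2

The function $h$ is convex, non-increasing and 1-Lipschitz. So is $\tilde h$, which also has a Lipschitz derivative and satisfies $h\le\tilde h\le h+\delta$.

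By its definition, $G$ is jointly convex and non-negative. With $H(t):=\int_0^t[u]\,du$, we have for $b\ge0$

$$G(z,b)=b+\tfrac12-z+H(z-b)+H(-z-b).$$

So $G$ has a bounded Lipschitz gradient on $b\ge0$, with

$$\partial_zG\in[-2,0],\qquad \partial_bG=1-[\,|z|-b\,]\in[0,1].\tag{4}$$

Also $G(z,0)=0$ for $z\ge1$, and $\tilde h(z)=0$ for $z\ge2$. All claims follow by downward induction in (2). Convexity is preserved because $G$ is convex and non-decreasing in $b$. $\square$

### I.3 Proof of Theorem 1

Let $\alpha:=\delta^{2k}$, fix an $\alpha$-minimiser $W$, and write $s=Wx$ and $z=ys$. Unless an argument is shown, $\Phi_j$ is evaluated at this $z$. The decoder reaches score $j$ with probability

$$r_j:=\prod_{i<j}(1-[|s_i|]),$$

which depends on $x$ only. Since $G(0,b)=b+1/2$, downward induction gives

$$\Phi_j(0)\le\lambda+2\delta\le1.\tag{5}$$

We first show that row $j$ of $W$ is nearly optimal for the examples weighted by $r_j$.

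**Lemma A.** *Let $W'$ share its first $j-1$ rows with $W$, and let $\Delta:=\Phi_j(yW'x)-\Phi_j(yWx)$. If $\Delta\le2$ almost surely, then $\mathbb E[r_j\Delta]\ge-9k\sqrt\delta$.*

*Proof.* Fix $(x,y)$. For $u\ge0$, let $\Gamma_j(u)$ be the value of $\Phi_1$ obtained by running (2) with $u$ in place of $\Phi_j$. Write $\Phi^u_{i+1}$ for the intermediate values. By (4),

$$\Gamma_j'(u)=\delta^{2(j-1)}\prod_{i<j}\big(1-[\,|z_i|-\delta\Phi^u_{i+1}]\big),\qquad\text{so}\qquad r_j\le\frac{\Gamma_j'(u)}{\delta^{2(j-1)}}\le1.\tag{6}$$

Define the *leak* of gate $i$ as

$$e_i:=[|z_i|]-[\,|z_i|-\delta\Phi_{i+1}],\qquad 0\le e_i\le\delta\Phi_{i+1}.$$

The function $b\mapsto\partial_bG(z_i,b)$ is non-negative and 1-Lipschitz, and it is at least $e_i$ at $b=\delta\Phi_{i+1}$. Hence $G(z_i,\delta\Phi_{i+1})-G(z_i,0)\ge e_i^2/2$. The lower bound in (6), applied to $\Gamma_i$, gives

$$\Phi(z)\ge\Gamma_{i+1}(0)+\delta^{2i-1}r_ie_i^2/2 .$$

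For $i<k$, setting all rows after the $i$th to zero gives loss $\Gamma_{i+1}(\Phi_{i+1}(0))\le\Gamma_{i+1}(0)+\delta^{2i}$, by (5) and (6). Since $W$ is an $\alpha$-minimiser and $\alpha\le\delta^{2i}$, we get $\mathbb E[r_ie_i^2]\le4\delta$. By Cauchy–Schwarz, $\mathbb E[r_ie_i]\le2\sqrt\delta$. Therefore

$$Z:=\sum_{i<k}r_i(e_i+2\delta)\qquad\text{satisfies}\qquad\mathbb E Z\le4k\sqrt\delta .$$

If $u\le\Phi_j+2$, then $\Phi^u_{i+1}\le\Phi_{i+1}+2$ for all $i<j$. The $i$th factor in (6) then exceeds $1-[|z_i|]$ by at most $e_i+2\delta$. For numbers $0\le a_i\le b_i\le1$, telescoping gives

$$\prod_i b_i-\prod_i a_i\le\sum_i(b_i-a_i)\prod_{l<i}a_l .$$

So $\Gamma_j'(u)\le\delta^{2(j-1)}(r_j+Z)$ for such $u$. Using this when $\Delta\ge0$, and the lower bound in (6) when $\Delta<0$, we obtain

$$\Phi(yW'x)-\Phi(yWx)=\Gamma_j(\Phi_j+\Delta)-\Gamma_j(\Phi_j)\le\delta^{2(j-1)}(r_j\Delta+2Z).$$

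The left side has expectation at least $-\alpha$. Hence $\mathbb E[r_j\Delta]\ge-\delta^2-8k\sqrt\delta\ge-9k\sqrt\delta$. $\square$

Set $t:=\varepsilon\gamma/(3k)$ and $\zeta:=10k\sqrt\delta=\lambda t^2$. Note that $3\delta\le k\sqrt\delta$. We apply Lemma A twice.

**Each output is accurate where it stops.** Set rows $j,\dots,k$ to zero. By (5), $\Delta\le\lambda+2\delta-h(z_j)\le2$, so

$$\mathbb E[r_j(h(z_j)-\lambda)]\le\zeta .$$

For every real $z$, we have $h(z)-\lambda\ge[|z|]\,(\mathbf 1\{z<0\}-\lambda)$. Also $\sum_{j\le k} r_j[|z_j|]\le1$. Therefore

$$\operatorname{err}(W)=\sum_{j\le k}\mathbb E\big[r_j[|z_j|]\mathbf 1\{z_j<0\}\big]+\tfrac12\mathbb E r_{k+1}\le\lambda+k\zeta+\tfrac12\mathbb E r_{k+1}.\tag{7}$$

**The margin mass decays geometrically.** Add $tw^*$ to row $j$. By (4), $\Delta\le h(z_j+tyg)-h(z_j)+3\delta\le2$, so

$$\mathbb E\big[r_j\,(h(z_j+tyg)-h(z_j))\big]\ge-\zeta.\tag{8}$$

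Given $x$, put $u:=\operatorname{sign}(g)\,s_j$. The conditional mean of $h(z_j)$ is $(1-\eta(x))h(u)+\eta(x)h(-u)$, and the update increases $u$ by $t|g|\le t$. This convex function of $u$ has slope $\eta(x)-\lambda$ on $(0,1)$ and slope $\eta(x)(1-\lambda)$ on $(1,\infty)$. Its slope is thus at most $-(\lambda-\eta)$ for $u<1$, and at most $\eta(1-\lambda)$ everywhere.

Let $\mu_j:=\mathbb E[r_j|g|]$ and $U:=\mathbb E[r_j|g|\mathbf 1\{u\le1-t\}]$. Then (8) gives

$$-\zeta/t\le-(\lambda-\eta)U+\eta(1-\lambda)(\mu_j-U)=\eta(1-\lambda)\mu_j-\lambda(1-\eta)U .$$

Hence $U\le\beta\mu_j+2t$. Where $u>1-t$, we have $r_{j+1}\le t\,r_j$. So

$$\mu_{j+1}\le U+t\le\beta\mu_j+3t .$$

As $\mu_1\le1$, it follows that $\gamma\,\mathbb E r_{k+1}\le\mu_{k+1}\le\beta^k+3kt=\beta^k+\varepsilon\gamma$. Substituting in (7) and using $k\zeta\le\varepsilon/2$ finishes the proof. $\square$

### I.4 Proof of Corollary 1

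This is the standard argument for greedy coordinate descent. Let $W_n$ be the $n$th iterate and $e_n=\|\nabla L(W_n)\|_\infty$ its absolute edge, with norms taken entrywise. Smoothness gives $L(W_{n+1})\le L(W_n)-e_n^2/(2B)$. So $\sum e_n^2<\infty$, and $\|W_n\|_1=O(\sqrt n)$ by Cauchy–Schwarz.

Suppose that $L(W_n)\ge L(V)+a$ for some $V$, some $a>0$ and all $n$. Convexity gives $e_n\ge a/\|W_n-V\|_1=\Omega(n^{-1/2})$, which contradicts $\sum e_n^2<\infty$. Hence $L(W_n)$ decreases to $\inf L$, and Theorem 1 eventually applies. $\square$

### I.5 Proof of Theorem 2

We use three standard facts about finite convex functions on a finite-dimensional space [17]. A *recession direction* is a non-zero vector along which the function is non-increasing.

- **(F1)** A convex function has no recession direction if and only if it is coercive. It is then at least $a\|s\|-b$ for some $a>0$ and $b$. A recession direction of a sum of convex functions that are bounded below is a recession direction of each summand.
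- **(F2)** If a convex function dominates a concave one, some affine function lies between them.
- **(F3)** [17, Theorem 21.3] Suppose a family of convex functions has no common recession direction. Then either all of them are non-positive at some common point, or some finite convex combination of them is positive everywhere.

#### Step 1: reduction to coercive losses

All our instances have first feature equal to $1$. Suppose $\ell_++\ell_-$ has a recession direction $u$. By (F1), the limits $\bar\ell_\pm(s):=\lim_{t\to\infty}\ell_\pm(s+tu)$ exist. They are convex, non-negative, at most $\ell_\pm$, and constant along $u$. They thus define a loss on $u^\perp$, with one output fewer, whose optimal risk is at most that of $\ell$.

Let $\bar W$ be an $\alpha/2$-minimiser for $\bar\ell$ on a finitely supported instance. The map $x\mapsto\bar Wx+tx_1u$ is then an $\alpha$-minimiser for $\ell$ once $t$ is large, and equal scores remain equal.

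Repeating this, we may assume that $\ell_++\ell_-$ is coercive on a space $S$ of dimension at most $k$. If $S=\{0\}$, every $W$ is a minimiser and the two noise-free points of Step 3 already prove the claim.

#### Step 2: two affine lower bounds

Let $s_0$ minimise $(1-\lambda)\ell_++\lambda\ell_-$ to within $\lambda\alpha/2$. Define

$$f_\pm(s):=\ell_\pm(s_0+s)-\ell_\pm(s_0),\qquad f_\eta:=(1-\eta)f_++\eta f_- .$$

All three functions are bounded below and vanish at $0$, and $f_\eta$ is coercive.

We have $-(1-\lambda)f_+\le\lambda f_-+\lambda\alpha/2$. By (F2), an affine function $a_0+\lambda(1-\lambda)\langle v,s\rangle$ lies between the two sides. Taking $s=0$ shows $0\le a_0\le\lambda\alpha/2$. Hence, for all $s\in S$,

$$f_+(s)\ge-\lambda\langle v,s\rangle-\alpha/2,\qquad f_-(s)\ge(1-\lambda)\langle v,s\rangle-\alpha/2.\tag{9}$$

#### Step 3: either a bad instance or a uniform improvement

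An *atom* is an observation $x=(1,s,g)$, with $s\in S$ arbitrary, of one of three types:

| $g$ | clean label | noise rate | loss $f$ |
|---|---|---|---|
| $1$ | $+1$ | $\eta$ | $f_\eta$ |
| $\gamma$ | $+1$ | $0$ | $f_+$ |
| $-\gamma$ | $-1$ | $0$ | $f_-$ |

Every finite mixture of atoms is a $(\gamma,\eta)$-instance, with $w^*$ the last coordinate. The *bulk* is the mixture of $(1,0,\gamma)$ and $(1,0,-\gamma)$ with weights $1-\lambda$ and $\lambda$.

The model $W_0x:=s_0+s$ gives the two bulk points the same score. Every model can be written as

$$Wx=s_0+Ms+m+gw,$$

where $M:S\to S$ is linear and $m,w\in S$. Passing from $W_0$ to $W$ changes the risk on an atom $A$ and on the bulk, respectively, by

$$\Delta_A:=f(Ms+m+gw)-f(s),\qquad \Delta:=(1-\lambda)f_+(m+\gamma w)+\lambda f_-(m-\gamma w).$$

Consider the following convex functions of $(M,m,w)$, one for each atom:

$$F_A:=(1-\theta)\Delta+\theta\Delta_A+\alpha .$$

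They have no common recession direction. Indeed, suppose $(M,m,w)$ is one. By (F1), the noisy atoms force $Ms+m+w=0$ for all $s$, so $M=0$ and $w=-m$. The bulk terms then make $f_+$ non-increasing along $(1-\gamma)m$ and $f_-$ non-increasing along $(1+\gamma)m$. Coercivity gives $m=0$, so the direction is zero.

Apply (F3). If some finite convex combination $\sum_A\nu_AF_A$ is positive everywhere, then $W_0$ is an $\alpha$-minimiser on the instance

$$(1-\theta)\cdot\text{bulk}+\theta\sum_A\nu_A\,A,$$

and the theorem is proved.

Otherwise, some $(M,m,w)$ has $F_A\le0$ for every atom $A$. **We now show that this is impossible.**

Averaging $F_A\le0$ over the two bulk atoms gives $\Delta\le-\alpha$. Put $\tau:=-\Delta/\theta\ge\alpha$. Then $\Delta_A\le\tau$ for all $A$. By (9),

$$\Delta\ge-2\gamma\lambda(1-\lambda)\langle v,w\rangle-\alpha/2 .$$

Since $\alpha/2\le-\Delta/2$ and $4\lambda(1-\lambda)\le1$, this yields $\langle v,w\rangle\ge\theta\tau/\gamma$.

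Divide the losses, $v$ and $\alpha$ by $\tau$. Now (9) holds with $1/2$ in place of $\alpha/2$, we have

$$\langle v,w\rangle\ge\theta/\gamma,\tag{10}$$

and for each row $(g,f)$ of the table,

$$f(Ms+m+gw)\le f(s)+1\qquad\text{for all }s\in S.\tag{11}$$

#### Step 4: a rational function that decays slowly

By (11), $f_\eta$ grows at most linearly along any orbit of $s\mapsto Ms+m+w$. By (F1), so does the norm. Subtracting two orbits gives $\|M^ns\|=O(n)$ for every $s$, so $M$ has no real eigenvalue above $1$. Hence

$$R_\sigma:=(I-(1-\sigma)M)^{-1}$$

exists and is continuous for $\sigma\in(0,1]$. Direct computation gives

$$R_{\sigma'}-R_\sigma=(\sigma-\sigma')R_{\sigma'}MR_\sigma,\qquad \sigma R_\sigma-\sigma'R_{\sigma'}=(\sigma-\sigma')R_\sigma(I-M)R_{\sigma'}.\tag{12}$$

For any $a\in S$, the point $s=R_\sigma(\sigma Ma+m+gw)$ satisfies $s=M(\sigma a+(1-\sigma)s)+m+gw$. By (11) and convexity, $f(s)\le\sigma f(a)+(1-\sigma)f(s)+1$. So for each row of the table,

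$$f\big(R_\sigma(\sigma Ma+m+gw)\big)\le f(a)+1/\sigma.\tag{13}$$

Define

$$p(\sigma):=\sigma\,\langle v,R_\sigma(m+w)\rangle .$$

**Lemma B.** *The function $p$ is continuous on $(0,1]$, and:*

1. *$p(1)\ge\theta/\gamma-2/\eta$;*
2. *$\limsup_{\sigma\to0}p(\sigma)\le4/\eta$;*
3. *if $\sigma'<\sigma$ and $0\le p(\sigma')\le p(\sigma)\le1/\gamma$, then*
$$\beta p(\sigma)-p(\sigma')\le\frac{12}{\eta}\cdot\frac{\sigma}{\sigma'}.$$

*Proof.* (1) Taking $s=0$ in (11) gives $f_+(m+\gamma w)\le1$. By (9), $\langle v,m+\gamma w\rangle\ge-3/(2\lambda)$. With (10),

$$p(1)=\langle v,m+\gamma w\rangle+(1-\gamma)\langle v,w\rangle\ge\frac\theta\gamma-1-\frac3{2\lambda}\ge\frac\theta\gamma-\frac2\eta .$$

(2) Let $a:=R_\sigma(m+w)$. Starting (13) from $0$ gives $f_\eta(a)\le1/\sigma$. By (9), $f_-(a)\ge(1-\lambda)p(\sigma)/\sigma-1/2$. Together,

$$\eta(1-\lambda)\,p(\sigma)\le2-(1-\eta)\,\sigma f_+(a).\tag{14}$$

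The claim follows because $f_+$ is bounded below and $1-\lambda\ge1/2$.

(3) Starting (13) from $0$ with $f_-$, and using (9), gives $\sigma'\langle v,R_{\sigma'}(m-\gamma w)\rangle\le3$. We also have

$$m+\gamma w=\frac{2\gamma}{1+\gamma}(m+w)+\frac{1-\gamma}{1+\gamma}(m-\gamma w).$$

As $p(\sigma')\le1/\gamma$, it follows that $\sigma'\langle v,R_{\sigma'}(m+\gamma w)\rangle\le5$.

Keep $a=R_\sigma(m+w)$, and let $a':=R_{\sigma'}(\sigma'Ma+m+\gamma w)$. The first identity in (12) and $p(\sigma')\le p(\sigma)$ give

$$\langle v,a'\rangle\le\frac{\sigma p(\sigma')-\sigma'p(\sigma)}{\sigma(\sigma-\sigma')}+\frac5{\sigma'}\le\frac{p(\sigma')}{\sigma}+\frac5{\sigma'} .$$

By (13) for $f_+$, and then (9),

$$f_+(a)\ge f_+(a')-\frac1{\sigma'}\ge-\lambda\langle v,a'\rangle-\frac12-\frac1{\sigma'}\ge-\frac{\lambda\,p(\sigma')}{\sigma}-\frac4{\sigma'} .$$

Substituting in (14) gives

$$\eta(1-\lambda)p(\sigma)\le\lambda(1-\eta)p(\sigma')+6\sigma/\sigma' .$$

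Divide by $\lambda(1-\eta)\ge\eta/2$. $\square$

Thus, while $p$ is large, it can fall by much more than a factor $\beta$ only if $\sigma$ changes scale.

#### Step 5: $k$ outputs allow only $k$ scales

We use the classical fact that the Loewner matrix of a rational function has rank at most its degree [1]. Here it follows directly from (12). Set

$$c:=\frac1{k+1},\qquad q:=\beta(1-c)^2\ge\frac\eta4,\qquad P_i:=\frac{\theta}{2\gamma}\,q^i\quad(0\le i\le k).$$

Since $(1-c)^{2k}\ge e^{-2}$, condition (3) gives

$$P_k\ge\frac{1800}{\eta^2c^3}.\tag{15}$$

In particular, $P_0\le p(1)$ by Lemma B(1), and $(1-c)P_k>4/\eta$. By Lemma B(2) and repeated use of the intermediate value theorem, there are points

$$1\ge\sigma_0>\sigma_0'>\sigma_1>\sigma_1'>\dots>\sigma_k>\sigma_k'>0$$

with $p(\sigma_i)=P_i$ and $p(\sigma_i')=(1-c)P_i$.

Let $\omega:=c/6$. For $i<k$, we have $\beta p(\sigma_i')-p(\sigma_{i+1})=c\beta(1-c)P_i\ge cP_k$. Lemma B(3) and (15) then give

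$$\frac{\sigma_{i+1}}{\sigma_i'}\le\frac{12}{\eta cP_k}\le\frac{\eta c^2}{150}\le q\omega^2\le\frac12.\tag{16}$$

Consider the $(k+1)\times(k+1)$ matrix

$$\Lambda_{ij}:=\frac{p(\sigma_i)-p(\sigma_j')}{\sigma_i-\sigma_j'}=\big\langle R_{\sigma_i}^\top v,\ (I-M)R_{\sigma_j'}(m+w)\big\rangle,$$

where the equality is the second identity in (12). It factors through $S$, so its rank is at most $k$.

Its entries are positive, and we can bound them using (16):

- For $j=i$, we have $\Lambda_{ii}\ge cP_i/\sigma_i$.
- For $j>i$, we have $\sigma_j'\le\sigma_i/2$, so $\Lambda_{ij}\le2P_i/\sigma_i$.
- For $j<i$, we have $\sigma_i\le(q\omega^2)^{i-j}\sigma_j'$, so $\Lambda_{ij}\le2P_j/\sigma_j'\le2\omega^{2(i-j)}P_i/\sigma_i$.

Rescale rows and columns to obtain the matrix with entries $\omega^{j-i}(\sigma_i/P_i)\Lambda_{ij}$, which has the same rank. Its diagonal entries are at least $c$, and its other entries are at most $2\omega^{|i-j|}$. The off-diagonal entries of each row sum to at most

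$$\frac{4\omega}{1-\omega}\le\frac{8c}{11}<c .$$

The matrix is strictly diagonally dominant, so its rank is $k+1$. This contradiction excludes the second case of Step 3 and proves the theorem. $\square$

### I.6 Proof of Theorem 3

Let $T(a):=\min\{1/2,\ 1/(1+e^{-a})\}$, which is $1/4$-Lipschitz, and let

$$a^*:=\ln\frac\eta{1-\eta}+\frac{\ln(1/\gamma)}{k}.$$

The minimum in the statement equals $T(a^*)$.

**Upper bound.** Take $\lambda:=T(a^*+(\ln k)/k)>\eta$. If $\lambda=1/2$, the decoder that tosses a coin gives $\mathcal E\le\lambda$. Otherwise $\beta^k=\gamma/k$, and Theorem 1 with $\varepsilon\to0$ gives $\mathcal E\le\lambda+1/(2k)$. In both cases,

$$\mathcal E\le T(a^*)+\frac{2+\ln k}{4k}.$$

**Lower bound.** Take

$$\theta:=\frac1{k+1},\qquad Q:=\frac{30^3(k+1)^4}{\eta^2},\qquad \lambda:=T\Big(a^*-\frac{\ln Q}{k}\Big).$$

If $\lambda\le\eta$, a single point with noise rate $\eta$ shows that $\mathcal E\ge\lambda$. Otherwise $\beta^k\ge\gamma Q$, which is condition (3). Theorem 2 then gives $\mathcal E\ge(1-\theta)\lambda\ge\lambda-1/(2k)$. In both cases,

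$$\mathcal E\ge T(a^*)-\frac{2+\ln Q}{4k}.$$

Finally, $(2+\ln k)/4\le(2+\ln Q)/4\le4+\ln((k+1)/\eta)$. $\square$
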